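# Reverse Engineering the Neural Tangent Kernel at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a network by first designing its kernel requires that the kernel survive the passage to finite width. Simon, Anand and DeWeese showed that every positive-semidefinite dot-product kernel is the NNGP kernel, or the neural tangent kernel, of some infinitely wide network with one hidden layer. We prove the optimal finite-width form of their theorem. For every normalized target kernel and every large width $n$, we construct a smooth, compactly supported activation function whose empirical kernel has error at most $(\Gamma+o(1))/\log^2 n$, where $\Gamma=0.5620\ldots$ is explicit. The bound is uniform in the target and the input dimension. The constant $\Gamma$ cannot be lowered, even if each neuron has its own activation function and its own weight and bias scales. The activations that are exact at infinite width admit no uniform bound tending to zero. We also exhibit NNGP kernels for which depth reduces the required width from exponential to polynomial.

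## 1. Introduction

Wide neural networks are described by two kernels: the neural network Gaussian process (NNGP) kernel at initialization (Neal, 1996), and the neural tangent kernel (NTK) during training (Jacot et al., 2018). Simon, Anand and DeWeese (2022) proposed to use this correspondence backwards, by choosing a good kernel and then building a network that has it. Their main theorem gives, for any dot-product kernel, the activation functions that realize it with a single infinitely wide hidden layer.

A network that is actually built has finite width. In their experiments, Simon et al. saw that fitting the target with a polynomial of higher degree increases the fluctuations of the empirical kernel. They suggested using the free signs in their construction to improve its finite-width behavior. This leaves a basic question: *given $n$ neurons, how accurately can an arbitrary kernel be realized?*

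We answer this question, including the leading constant. Our contributions are these:

- We construct, for any normalized dot-product kernel, an activation that realizes it as the NNGP kernel or NTK at width $n$ with error at most $(\Gamma+o(1))/\log^2n$. We assume nothing about the smoothness of the kernel or the decay of its coefficients.
- We prove a matching lower bound. The width needed to realize every kernel to accuracy $\varepsilon$ is therefore $\exp\big((\sqrt\Gamma+o(1))/\sqrt\varepsilon\big)$.
- We show that the exact activations can fail completely at any given width, whatever signs are chosen.
- We show that depth, which adds no kernels at infinite width, can save exponentially many neurons at finite width.

### 1.1. Related Work

Daniely et al. (2016) related the Hermite expansion of an activation to the power series of its NNGP kernel, and Simon et al. (2022) inverted the corresponding relation for the NTK. Daniely et al. also proved that the empirical NNGP kernel concentrates for ReLU and for bounded activations with two bounded derivatives. Their width depends on those bounds, so it gives no guarantee uniform over target kernels. Han et al. (2022) bound the kernel error caused by truncating a Hermite expansion, under regularity assumptions on the activation. Holzmüller and Schölpple (2025) study how the activation affects the limiting kernels. We know of no earlier width guarantee that is uniform over dot-product kernels, nor of a lower bound for this problem that covers all activations.

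Oscillating features have long been used to produce peaked kernels. Examples are random Fourier features (Rahimi and Recht, 2007) and the high-frequency activations that Haas et al. (2023) derive from the theorem of Simon et al. Our activations also oscillate, but their frequency and envelope are tuned to the width.

Dot-product kernels can also be approximated by products of random projections (Kar and Karnick, 2012) and by tensor sketches (Ahle et al., 2020). These feature maps are not single hidden layers, and our lower bound does not apply to them. Tian (2025) studies depth separation for Monte Carlo approximation in a different random-kernel model.

Our proofs borrow several classical ideas. The lower bound is a form of the number–phase uncertainty relation for the harmonic oscillator (Carruthers and Nieto, 1968). The construction uses a Liouville–Green estimate (Olver, 1974) and Chebyshev equioscillation. We read kernels as probability generating functions, as do Liang and Tran-Bach (2020).

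## 2. Theoretical Background

### 2.1. Preliminaries and Notation

Inputs are unit vectors $\mathbf x,\mathbf x'\in\mathbb R^d$ with $d\ge2$, and $c=\mathbf x\cdot\mathbf x'$. A *plain network* of width $n$ is the function
$$\mathbf x\mapsto \frac1{\sqrt n}\sum_{i=1}^n v_i\,\phi(\mathbf w_i\cdot\mathbf x),$$
where all trainable parameters are initialized as independent standard Gaussians. This is the architecture in the theorem of Simon et al.

A *general shallow network* may also have an output bias, and its $i$th neuron computes $\phi_i(\sigma_{w,i}\mathbf w_i\cdot\mathbf x+\sigma_{b,i}\beta_i)$. Here $\beta_i$ is a trainable standard Gaussian, and the activation $\phi_i$ and scales $\sigma_{w,i},\sigma_{b,i}$ are arbitrary.

Logarithms are natural. Our results involve the constants
$$S=\max_{0<\alpha\le\pi/2}\frac{\sin^2\alpha}{\alpha}=0.7246\ldots,\qquad
\Lambda=\min_{Q_0,Q_1\in\mathbb R}\ \sup_{u\ge0}\Big|\Big(\frac{u^2}2+Q_1u+Q_0\Big)e^{-u}\Big|=0.1084\ldots,$$
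$$\Gamma=\pi^2\Lambda S^2=0.5620\ldots$$
The maximum defining $S$ is attained at the root $\alpha_*=1.1655\ldots$ of $\tan\alpha=2\alpha$. We write $Q(u)=u^2/2+Q_1u+Q_0$ for the minimizing polynomial, which is computed in Appendix A.

### 2.2. Neural Network Kernels

We treat both kernels at once by fixing $\iota=0$ for the NNGP kernel and $\iota=1$ for the NTK.

**Empirical kernels.** The empirical NNGP kernel is the covariance of the outputs given the hidden parameters. The empirical NTK is the inner product of the parameter gradients. For a plain network they are
$$\hat K(c)=\frac1n\sum_{i=1}^n\Big[\phi(z_i)\phi(z_i')+\iota\,c\,v_i^2\phi'(z_i)\phi'(z_i')\Big],\tag{1}$$
where the $(z_i,z_i')$ are independent pairs of standard Gaussians with correlation $c$.

For a general shallow network, rescaling the preactivations puts either kernel in the form
$$\hat K(c)=\sigma_0^2+\frac1n\sum_{i=1}^n\Big[f_i(z_i)f_i(z_i')+\rho_i\,v_i^2g_i(z_i)g_i(z_i')\Big].\tag{2}$$
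Now $(z_i,z_i')$ has correlation $\rho_i=1-p_i+p_ic$, with $p_i=\sigma_{w,i}^2/(\sigma_{w,i}^2+\sigma_{b,i}^2)$. Our lower bound holds for (2) with any measurable $f_i,g_i$ and any $p_i\in[0,1]$.

**Targets.** By Schoenberg (1942), the continuous dot-product kernels that are positive semidefinite in every dimension are the series $K(c)=\sum_ka_kc^k$ with $a_k\ge0$ and $\sum_ka_k<\infty$. A *target* is such a kernel scaled so that $K(1)=1$. We measure accuracy by
$$\operatorname{err}(\hat K,K)=\sup_{c\in[-1,1]}\mathbb E\,|\hat K(c)-K(c)|.$$

### 2.3. Hermite Polynomials

Let $h_k$ be the Hermite polynomials, orthonormal for the standard Gaussian measure. The polynomial $h_k$ has the parity of $k$, and
$$h_k'=\sqrt k\,h_{k-1},\qquad zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad -h_k''+zh_k'=kh_k.\tag{3}$$
Cramér's inequality gives $|h_k(z)|\le2e^{z^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17).

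For $\phi=\sum_k b_kh_k$ and $\tilde\phi=\sum_k\tilde b_kh_k$, define
$$\tau_\phi(c)=\sum_kb_k^2c^k,\qquad K_{\phi,\tilde\phi}(c)=\sum_k(1+k)^\iota b_k\tilde b_kc^k,\qquad K_\phi=K_{\phi,\phi}.$$
Then $\tau_\phi(c)=\mathbb E\,\phi(z)\phi(z')$ for standard Gaussians with correlation $c$, and $K_\phi$ is the mean of (1).

Put $\|\phi\|^2=K_\phi(1)=\mathbb E[\phi^2+\iota\phi'^2]$. Then $|K_{\phi,\tilde\phi}|\le\|\phi\|\|\tilde\phi\|$ on $[-1,1]$. We write $\|\cdot\|_0$ for the Gaussian $L^2$ norm. The *spectrum* of $\phi$ is the measure with mass $(1+k)^\iota b_k^2$ at each integer $k\ge0$.

In this notation, the theorem of Simon et al. says that $K_\phi=K$ exactly when
$$\phi=\sum_k\pm\sqrt{a_k/(1+k)^\iota}\;h_k.\tag{4}$$

## 3. Theoretical Results

Unless stated otherwise, each result holds for both the NNGP kernel and the NTK.

> **Theorem 3.1 (Kernel reverse engineering at finite width).**
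>
> **(a)** There is a sequence $\delta_n\to0$ such that the following holds for all $n$ larger than an absolute constant. For every target $K$ there is a smooth activation $\phi$, supported in $|z|\le\sqrt{2\log n}$, whose plain network of width $n$ satisfies
> $$\operatorname{err}(\hat K,K)\le\frac{\Gamma+\delta_n}{\log^2n}.$$
> For each pair of inputs, $|\hat K(c)-K(c)|$ obeys the same bound with probability at least $1-\exp(-e^{\sqrt{\log n}})$.
>
> **(b)** Fix $\alpha\in(0,\pi/2)$. If $k\to\infty$ and $\log n\le(2\sin^2\alpha+o(1))k$, then every general shallow network of width $n$ satisfies
> $$\operatorname{err}(\hat K,c^k)\ge\Big(\frac{\pi^2\Lambda}{4\alpha^2}-o(1)\Big)\frac1{k^2}.$$
> In particular, for $k=\lceil\log n/(2\sin^2\alpha_*)\rceil$ the error is at least $(\Gamma-o(1))/\log^2n$.
>
> **Corollary 3.2.** As $\varepsilon\to0$, the least width at which every target can be realized with error at most $\varepsilon$ is $\exp\big((\sqrt\Gamma+o(1))/\sqrt\varepsilon\big)$. This holds for plain networks and for general shallow networks.
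>
> **Corollary 3.3.** Let $k=2^L\to\infty$. A general shallow network that realizes $c^k$ as its NNGP kernel with error at most $1/(10k^2)$ has width at least $e^{(2-o(1))k}$. A network with $L$ hidden layers of width $k^7$ achieves error $o(k^{-2})$.
>
> **Proposition 3.4.** Let $K(c)=c^k$, and let $\phi$ be given by (4). If $n\ge2$ and $k/\log n\to\infty$, then $\hat K(1)\to0$ in probability, although $K(1)=1$.

Corollary 3.2 follows by solving the two bounds for $n$. Corollary 3.3 and Proposition 3.4 are proved in Appendix E.

The idea behind the theorem is that $n$ neurons only sample the activation on $|z|\lesssim\sqrt{2\log n}$. A function confined to this interval cannot have its spectrum concentrated at one high degree. We determine how much the spectrum must spread, and we build activations that spread it no more than that. We state three lemmas, proved in Appendices B–D, and then deduce the theorem.

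Fix an even $\omega\in C_c^\infty(-1,1)$ with $\int\omega^2=1$, and put $\Omega=\int\omega'^2$. By approximating $\cos(\pi t/2)$, we can take $\Omega$ arbitrarily close to $\pi^2/4$. In the first two lemmas $R\to\infty$. All implied constants and $o(1)$ terms depend only on $\omega$ and on any displayed subscript.

**Lemma 3.5 (Wave packets).** *For either parity and every real $\lambda\ge0.2401R^2$, there is a function $\phi_\lambda\in C_c^\infty(-R,R)$ of that parity, with spectrum $\nu_\lambda$, such that:*

1. $\sup_{c\in[0,1]}|K_{\phi_\lambda}(c)-c^\lambda|\le(16\Lambda S^2\Omega+o(1))R^{-4}$;
2. $\int|k-\lambda|^j\,d\nu_\lambda(k)\le C_j(\sqrt\lambda/R)^j$ *for every integer* $j\ge0$;
3. $\phi_\lambda^2+\iota\phi_\lambda'^2\le Ce^{R^2/2}$ *everywhere.*

A sum of packets produces cross terms in the kernel. The next lemma moves the degrees far enough apart to make these negligible.

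**Lemma 3.6 (Separating the degrees).** *Let $K$ be an even or odd target. There are an integer $\lambda_0\le0.245R^2$, real numbers $\lambda_1,\dots,\lambda_M\ge0.2401R^2$ with $M=O(R^5)$, and nonnegative weights $a_k',\mu_j$ with total sum $1$, such that*
$$\sup_{c\in[0,1]}\Big|K(c)-\sum_{k\le\lambda_0}a_k'c^k-\sum_{j=1}^M\mu_jc^{\lambda_j}\Big|=o(R^{-4}).$$
*The first sum contains only degrees with the parity of $K$, and $R(\sqrt{\lambda_j}-\sqrt{\lambda_{j-1}})\ge R^{1/10}$ for $1\le j\le M$.*

The lower bound tests the kernel at three points. Appendix A provides numbers $0=t_0<t_1<t_2$ and weights $\gamma_i$ with $\sum_i|\gamma_i|=1$ such that $F(\lambda)=\sum_i\gamma_ie^{-\lambda t_i}$ satisfies, for some $c_0>0$,
$$F(1)=F'(1)=0,\qquad F''(1)=2\Lambda,\qquad F(\lambda)\ge c_0\min\{(\lambda-1)^2,1\}\quad(\lambda\ge0).\tag{5}$$
For a function $H$ on $[0,1]$, put $T_kH=\sum_i\gamma_iH(e^{-t_i/k})$.

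**Lemma 3.7 (Uncertainty principle).** *Fix $\alpha\in(0,\pi/2)$. Let $k\to\infty$ with $\limsup R/(2\sqrt k)\le\sin\alpha$. Suppose that $\|f\|_0<\infty$ and that $f$ vanishes outside $[-R,R]$. Let $H(c)=\rho^b\tau_f(\rho)$, where $\rho=1-p+pc$, $p\in[0,1]$ and $b\in\{0,1\}$. Then, uniformly in $f$, $p$ and $b$,*
$$T_kH\ge\Big(\frac{\pi^2\Lambda}{4\alpha^2}-o(1)\Big)\frac{H(1)}{k^2}.$$

**Proof of Theorem 3.1(a).** Define $R>0$ by $n=e^{R^2/2+R}$. Then $R\le\sqrt{2\log n}$ and $R^4\sim4\log^2n$.

First suppose that $K$ is even or odd. Apply Lemma 3.6, take packets with the parity of $K$, and set
$$P=\sum_{k\le\lambda_0}\sqrt{a_k'/(1+k)^\iota}\;h_k,\qquad \phi=\xi P+\sum_{j=1}^M\sqrt{\mu_j}\,\phi_{\lambda_j}.\tag{6}$$
Here $\xi\in C_c^\infty(-R,R)$ is even, takes values in $[0,1]$, equals $1$ on $|z|\le R-1$, and has $|\xi'|\le2$. Note that $\|P\|\le1$.

*The cutoff.* By (3), a polynomial $p$ of degree at most $\ell$ satisfies $\|zp\|_0\le2\sqrt{\ell+1}\,\|p\|_0$. Iterate this $\lceil R\rceil$ times. Since $2\sqrt{0.245}<0.99$, for $\deg p\le\lambda_0$ and large $R$ we obtain
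$$\|p\,\mathbf 1_{|z|>R-1}\|_0\le\bigg(\frac{2\sqrt{\lambda_0+\lceil R\rceil}}{R-1}\bigg)^{\lceil R\rceil}\|p\|_0\le0.995^R\|p\|_0.$$
Applying this to $P$, and also to $P'$ if $\iota=1$, gives $\|(1-\xi)P\|=O(0.995^R)$. The triangle inequality gives $\|\phi\|=O(R^{5/2})$. Hence replacing $\xi P$ by $P$ in (6) changes $K_\phi$ by $o(R^{-4})$.

*The cross terms.* For $0\le i<j\le M$, the separation in Lemma 3.6 gives
$$\lambda_j-\lambda_i\ge R^{1/10}\,\frac{\sqrt{\lambda_i}+\sqrt{\lambda_j}}R.$$
By Markov's inequality and Lemma 3.5(2) with exponent $200$, the spectrum of $\phi_{\lambda_j}$ has mass $O(R^{-20})$ at or below the midpoint $(\lambda_i+\lambda_j)/2$. If $i\ge1$, the spectrum of $\phi_{\lambda_i}$ likewise has mass $O(R^{-20})$ above the midpoint. If $i=0$, the spectrum of $P$ has no mass there.

Split the series for each cross term at the midpoint and apply Cauchy–Schwarz to both parts. This shows that $K_{\phi_{\lambda_i},\phi_{\lambda_j}}$ and $K_{P,\phi_{\lambda_j}}$ are $O(R^{-10})$ on $[-1,1]$. Their coefficients sum to at most $(1+\sum_j\sqrt{\mu_j})^2=O(R^5)$, so together they contribute $O(R^{-5})$.

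*The mean kernel.* The remaining terms are $\sum_k a_k'c^k+\sum_j\mu_jK_{\phi_{\lambda_j}}(c)$. Lemmas 3.5(1) and 3.6 now give, first on $[0,1]$ and then by parity on $[-1,1]$,
$$\sup_{c}|K_\phi(c)-K(c)|\le(16\Lambda S^2\Omega+o(1))R^{-4}.\tag{7}$$
Cramér's inequality, Lemma 3.5(3) and Cauchy–Schwarz give
$$B:=\sup_z\big(\phi^2+\iota\phi'^2\big)=O(R^5e^{R^2/2}).\tag{8}$$

A general target is a convex combination $aK_++(1-a)K_-$ of an even and an odd target. Construct $\phi_\pm$ as above and take $\phi=\sqrt a\,\phi_++\sqrt{1-a}\,\phi_-$. Since $K_{\phi_+,\phi_-}=0$, both (7) and (8) remain true.

*The fluctuations.* Let $X$ be one summand of (1). Then $|X|\le(1+v^2)Y$, where $Y$ is the average of $\phi^2+\iota\phi'^2$ at $z$ and $z'$. The variable $Y$ is independent of $v$, with $0\le Y\le B$ and $\mathbb EY\le2$. Therefore $\mathbb E|X|^j\le j!\,(32B)^{j-1}$ for $j\ge2$.

It follows that $\operatorname{Var}\hat K(c)=O(B/n)=O(R^5e^{-R})$. Bernstein's inequality gives
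$$\Pr\big(|\hat K(c)-K_\phi(c)|>R^{-5}\big)\le2\exp\Big(-\frac{nR^{-10}}{192B}\Big)\le\exp\big(-e^{\sqrt{\log n}}\big)$$
for large $n$, because $nR^{-10}/B\ge e^RR^{-15}/C$ and $R\sim\sqrt{2\log n}$.

Together with (7), this proves both claims with $4\Lambda S^2\Omega$ in place of $\Gamma$. All estimates are uniform in $K$, so we may let $\Omega\to\pi^2/4$ slowly with $n$. ∎

**Proof of Theorem 3.1(b).** Let $\varepsilon=\operatorname{err}(\hat K,c^k)$, and assume without loss of generality that $\varepsilon\le1$. At $c=1$ every term of (2) is nonnegative, so
$$\sigma_0^2+\frac1n\sum_i\big(\|f_i\|_0^2+\|g_i\|_0^2\big)\le2.\tag{9}$$
Define $R$ by $R^2/2=\log n+\sqrt k$. Then $\limsup R/(2\sqrt k)\le\sin\alpha$. Let $A$ be the event that all $z_i,z_i'$ lie in $[-R,R]$. We have $\Pr(A^c)\le4e^{-\sqrt k}$.

Let $\bar f_i,\bar g_i$ be $f_i,g_i$ multiplied by $\mathbf 1_{[-R,R]}$. Substituting them in (2) gives a kernel that agrees with $\hat K$ on $A$ and has mean
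$$H(c)=\sigma_0^2+\frac1n\sum_i\big[\tau_{\bar f_i}(\rho_i)+\rho_i\tau_{\bar g_i}(\rho_i)\big].$$
The $i$th summand of this truncated kernel vanishes unless $|z_i|,|z_i'|\le R$, and it is independent of the other neurons. Multiplying it by $\mathbf 1_A$ therefore multiplies its mean by a number in $[\Pr(A),1]$. By (9),
$$\big|H(c)-\mathbb E[\hat K(c)\mathbf 1_A]\big|\le2\Pr(A^c).$$
Also $|\mathbb E[\hat K(c)\mathbf 1_A]-c^k|\le\varepsilon+\Pr(A^c)$. Hence
$$\sup_c|H(c)-c^k|\le\varepsilon':=\varepsilon+12e^{-\sqrt k}.$$

Since $T_k(c^k)=F(1)=0$ and $\sum_i|\gamma_i|=1$, we get $T_kH\le\varepsilon'$. Lemma 3.7 applies to every term of the sum in $H$. Its conclusion also holds for the constant $\sigma_0^2$, because $T_k1=F(0)>0$. Adding these inequalities and using $H(1)\ge1-\varepsilon'$ yields
$$\varepsilon'\ge\Big(\frac{\pi^2\Lambda}{4\alpha^2}-o(1)\Big)\frac{1-\varepsilon'}{k^2}.$$
This proves the first claim. For $\alpha=\alpha_*$ and the stated $k$, we have $\pi^2\Lambda/(4\alpha^2k^2)\sim\Gamma/\log^2n$. ∎

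**The limiting kernel should be biased.** For a monomial target, the only freedom in (4) is a global sign. Proposition 3.4 thus shows that no rule for choosing signs gives a uniform guarantee. The activation (6) uses the formula of Simon et al. up to degree about $0.48\log n$. Above that degree it accepts a small bias in exchange for concentration.

**Exact realization is recovered in the limit.** By (7), the spectra of our activations converge to $(a_k)$ termwise and in total mass. Along a subsequence on which the sign of each coefficient settles, the activations therefore converge in norm to a function of the form (4).

**Intermediate degrees are the hardest.** The worst case is attained, asymptotically, by a monomial of degree about $0.59\log n$. Biases and neuron-dependent activations do not improve even the leading constant.

## 4. Conclusions

One hidden layer of finite width can realize every dot-product kernel, with a worst-case error of $(\Gamma+o(1))/\log^2n$. This is a worst-case rate, and many individual kernels are far cheaper. Our results are asymptotic and concern kernel entries at initialization. We have not run experiments or bounded the motion of the kernel during training.

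Two questions remain open. One is to characterize the targets that need only polynomially many neurons in $1/\varepsilon$. The other is whether depth improves the worst-case rate: Corollary 3.3 relies on factoring the degree, and says nothing about $c^k$ for prime $k$.

## A. The Constant $\Lambda$ and Proof of Equation 5

Let $\Delta=2.39935\ldots$ solve $(\Delta-2)e^\Delta=\Delta+2$. Let $t_1=0.61034\ldots$ solve $t^2=(\Delta-2)(1-t+e^{-t})$. Put $t_0=0$, $t_2=t_1+\Delta$, and
$$2Q(u)=u^2+(2-t_1-t_2)u+(2-t_1-t_2+t_1t_2).$$
Then $(Qe^{-u})'=-\frac12(u-t_1)(u-t_2)e^{-u}$, and
$$2Q(0)=(\Delta-2)e^{-t_1},\qquad 2Q(t_1)=2-\Delta,\qquad 2Q(t_2)=2+\Delta.$$
So $Qe^{-u}$ takes the values $\Lambda',-\Lambda',\Lambda'$ at $t_0,t_1,t_2$, where $\Lambda'=\frac12(\Delta-2)e^{-t_1}=0.1084\ldots$. Its supremum norm on $[0,\infty)$ is $\Lambda'$.

Let $\gamma_i$ be a common positive multiple of $e^{t_i}/\prod_{j\ne i}(t_i-t_j)$, scaled so that $\sum_i|\gamma_i|=1$. The signs are $+,-,+$. The value $F(\lambda)$ is a positive multiple of the second divided difference of $t\mapsto e^{(1-\lambda)t}$ at $t_0,t_1,t_2$. Such a difference annihilates affine functions, so $F(1)=F'(1)=0$. By strict convexity, $F(\lambda)>0$ for $\lambda\ne1$.

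For every quadratic $\tilde Q$ with leading coefficient $1/2$, it follows that
$$\sum_i\gamma_i\tilde Q(t_i)e^{-t_i}=F''(1)/2.$$
Taking $\tilde Q=Q$ gives $F''(1)=2\Lambda'$. The same identity gives $\sup|\tilde Qe^{-u}|\ge\Lambda'$ for every $\tilde Q$, so $\Lambda=\Lambda'$. Finally, $F(\lambda)\to\gamma_0>0$ as $\lambda\to\infty$, and the last bound in (5) follows by compactness. ∎

## B. Proof of Lemma 3.5

Let $m\ge0.24R^2$ be real, and put $E=m+\frac12$ and $s=\sqrt m/R$. We build a packet centered near $m$, and choose $m$ at the end.

The map $\phi\mapsto u=(2\pi)^{-1/4}e^{-z^2/4}\phi$ is an isometry from Gaussian $L^2$ onto $L^2(dz)$. By (3), multiplying the $k$th Hermite coefficient of $\phi$ by $k-m$ corresponds to applying
$$\mathcal L=-\partial_z^2-q^2,\qquad q^2=E-z^2/4,$$
to $u$.

Define $\alpha\in(0,3/2]$ and $r\le R$ by
$$\sin\alpha=\min\Big\{\sin\tfrac32,\ \frac R{2\sqrt E}\Big\},\qquad r=2\sqrt E\sin\alpha.$$
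Then $r\asymp R$ and $\alpha\asymp R/\sqrt E\asymp1/s$. Moreover,
$$\frac1{\alpha E}\le\frac{4S}{R^2}.\tag{10}$$
Indeed, if $\alpha<3/2$, the left side equals $4\sin^2\alpha/(\alpha R^2)$. If $\alpha=3/2$, it is at most $1/(0.36R^2)$, and $1/0.36<4\sin^21\le4S$.

On $[-r,r]$, write $z=2\sqrt E\sin\theta$ with $|\theta|\le\alpha$. Then
$$q=\sqrt E\cos\theta\asymp\sqrt E,\qquad dz=2q\,d\theta,\qquad q'=O(R/\sqrt E),\qquad q''=O(E^{-1/2}).$$

**Step 1: the oscillating factor.** Let $y$ solve $\mathcal Ly=0$. Take $(y(0),y'(0))=(E^{-1/4},0)$ in the even case and $(0,E^{1/4})$ in the odd case. Put
$$I=qy^2+y'^2/q,\qquad W=yy',\qquad \beta=q'/q^2.$$
We have $|W|\le I/2$, $W'=y'^2-q^2y^2$ and $I'=-\beta W'$. Hence $(I+\beta W)'=\beta'W$.

Since $\beta=O(RE^{-3/2})$ and $\beta'=O(E^{-3/2})$, Grönwall's inequality gives $I=1+O(R^{-2})$ on $[-r,r]$. In particular, $y=O(E^{-1/4})$, $y'=O(E^{1/4})$ and $W=O(1)$. We also have the identities
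$$y^2=\frac I{2q}-\frac{W'}{2q^2},\qquad y'^2=\frac{qI}2+\frac{W'}2.\tag{11}$$

**Step 2: the first two moments.** Let $\chi=\omega(\theta/\alpha)$, extended by zero, and let $u=\chi y$. As a function of $\zeta=z/r$,
$$\chi=\omega\big(\alpha^{-1}\arcsin(\zeta\sin\alpha)\big).$$
Each of its $\zeta$-derivatives is bounded uniformly in $\alpha\in(0,3/2]$. Thus $\partial_z^j\chi=O_j(R^{-j})$.

Insert (11) and integrate the terms containing $W'$ by parts. Using $\chi'=\omega'(\theta/\alpha)/(2q\alpha)$, we find
$$\int u^2=(1+O(R^{-2}))\int\frac{\chi^2}{2q}\,dz+O(E^{-1})=(1+O(R^{-2}))\,\alpha,$$
$$4\int\chi'^2y'^2=(1+O(R^{-2}))\int2q\chi'^2\,dz+O(R^{-2})=(1+O(R^{-2}))\,\frac\Omega\alpha.$$
Now $\mathcal Lu=-2\chi'y'-\chi''y$ and $\int\chi''^2y^2=O(\alpha R^{-4})$. Another integration by parts gives $\int u\mathcal Lu=\int\chi'^2y^2=O(\alpha R^{-2})$. Therefore
$$\frac{\int u\mathcal Lu}{\int u^2}=O(R^{-2}),\qquad \frac{\int(\mathcal Lu)^2}{\int u^2}=(1+o(1))\frac\Omega{\alpha^2}.\tag{12}$$

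**Step 3: higher moments.** Put $\sigma=\sqrt E/r\asymp s$ and $\Pi(\zeta)=1-\zeta^2\sin^2\alpha$. Then $\sigma\ge1/2$ and $q^2=E\Pi$. Let $A,B$ be smooth functions of $\zeta$, and let dots denote $\zeta$-derivatives. The equation $y''=-q^2y$ gives
$$\mathcal L\big(Ay+E^{-1/2}By'\big)=\big[\sigma(2\Pi\dot B+\dot\Pi B)-r^{-2}\ddot A\big]y-E^{-1/2}\big[2\sigma\dot A+r^{-2}\ddot B\big]y'.$$
By induction, $\mathcal L^ju=A_jy+E^{-1/2}B_jy'$, where $A_j$, $B_j$ and each of their $\zeta$-derivatives are $O_j(s^j)$. Step 1 then yields
$$\int(\mathcal L^ju)^2=O_j\big(s^{2j}rE^{-1/2}\big)=O_j(s^{2j})\int u^2.\tag{13}$$

**Step 4: normalization.** Let $\psi_m$ be the positive multiple of $e^{z^2/4}u$ with $\|\psi_m\|=1$. Let $\nu$ be its spectrum, and put $M_j=\int(k-m)^jd\nu$ and $\eta=M_2/m^2$. We claim that
$$M_1=O(R^{-2}),\qquad \eta\le(16S^2\Omega+o(1))R^{-4},\qquad \int|k-m|^jd\nu=O_j(s^j).\tag{14}$$

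For $\iota=0$, this follows from (10), (12), (13) and Cauchy–Schwarz. Passing to $\iota=1$ multiplies the measure by $1+(k-m)/(m+1)$, and then by a normalizing constant $1+O(R^{-4})$. Since $s^2/m=R^{-2}$ and $s/m=O(R^{-2})$, all three estimates persist.

Before normalization, the squared norm is of order $E^\iota\alpha$. Also $u^2=O(E^{-1/2})$ and $(u'+zu/2)^2=O(E^{1/2})$. Hence
$$\psi_m^2+\iota\psi_m'^2=O(e^{R^2/2}).\tag{15}$$
The function $u$ depends continuously on $m$ in every $C^j$ norm on $[-R,R]$. So $M_1$ and $\eta$ are continuous in $m$.

**Step 5: choosing the center and the mass.** By (14), the continuous function $m\mapsto m+M_1+Q_1\eta m$ equals $m+O(R^{-2})$. For large $R$ we have $\lambda-1\ge0.24R^2$. The intermediate value theorem therefore gives an $m=\lambda+O(R^{-2})$ with
$$\lambda=m+M_1+Q_1\eta m.$$
Set $\phi_\lambda=\sqrt{1+Q_0\eta}\;\psi_m$. Properties (2) and (3) follow from (14) and (15).

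For property (1), let $t\ge0$. The function $k\mapsto e^{-tk}$ differs from its quadratic Taylor polynomial at $m$ by at most $C|k-m|^3/m^3$, uniformly in $t$ and in $k\ge0$. For $k\ge m/2$ this follows from the Lagrange remainder. For $k<m/2$ it holds because the function and the polynomial are both bounded. Since $s/m=O(R^{-2})$, we obtain
$$K_{\psi_m}(e^{-t})=e^{-tm}\Big(1-tM_1+\frac\eta2(tm)^2\Big)+O(R^{-6}).$$
Likewise, $e^{-t\lambda}=e^{-tm}(1-t(\lambda-m))+O(R^{-8})$. By the choice of $m$,
$$K_{\phi_\lambda}(e^{-t})-e^{-t\lambda}=\eta\,Q(tm)\,e^{-tm}+O(R^{-6}).$$
The first term on the right is at most $\eta\Lambda$ in absolute value. With (14), this proves property (1) for $c\in(0,1]$. The case $c=0$ follows by continuity. ∎

## C. Proof of Lemma 3.6

View $(a_k)$ as a probability measure on degrees. We modify it three times, and bound the resulting change in the integral of $c^k$.

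**Step 1: few atoms.** Put $N=\lceil R^5\rceil$. Replace the measure by $N$ equal atoms at its quantiles of orders $(i-\frac12)/N$. The distribution function changes by at most $1/N$. The function $k\mapsto c^k$ is monotone with values in $[0,1]$, so its integral changes by at most $R^{-5}$.

Now use the coordinate $x=R\sqrt k$, and allow noninteger degrees. For $c=e^{-t}$ the integrand is $\exp(-tx^2/R^2)$. Its $j$th derivative is $O_j(x^{-j})$ uniformly in $t$. On $x\ge0.48R^2$, this is $O_j(R^{-2j})$.

**Step 2: opening gaps.** Put $G=R^{1/10}$ and $D=R^{1/2}$. Consider the grid
$$x_i=0.49R^2+U+iD,\qquad i\ge0.$$
By averaging over $U\in[0,D]$, we can choose $U$ so that the intervals $(x_i-G,x_i+G)$ have total mass at most $2G/D$.

Let $\lambda_0$ be the largest integer with the parity of $K$ such that $R\sqrt{\lambda_0}\le x_0-G$. For large $R$, we have $\lambda_0\le0.245R^2$ and $R\sqrt{\lambda_0}\ge x_0-G-3$.

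Split each atom in $(x_i-G,x_i+G)$ between the two endpoints, preserving its mass and its mean in $x$. For $i=0$, use $R\sqrt{\lambda_0}$ as the left endpoint. By Taylor's theorem, the integral changes by
$$O\big((G/D)\,G^2R^{-4}\big)=O(R^{-4.2}).$$
The mass to the left of $x_0$ now lies on integer degrees $k\le\lambda_0$ of the correct parity. It defines the weights $a_k'$. The rest lies in at most $2N$ of the blocks $[x_i+G,x_{i+1}-G]$.

**Step 3: three atoms per block.** Consider a nonempty block. Let $\bar x$ and $v$ be the mean and variance of the normalized measure on it. The probability measure on $\{x_i,x_{i+1}\}$ with mean $\bar x$ has variance
$$V=(\bar x-x_i)(x_{i+1}-\bar x).$$
We have $V\ge v$, because $(x-x_i)(x_{i+1}-x)\ge0$ on the block.

Mix this two-point measure, with weight $v/V$, with the point mass at $\bar x$. The mixture has mean $\bar x$ and variance $v$. Replace the measure on each block by its mixture, scaled to the same mass. Two moments are preserved, so the integral changes in total by $O(D^3R^{-6})=O(R^{-4.5})$.

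After merging coincident atoms, at most $6N$ new atoms remain. They lie in $x\ge0.49R^2$, and are at distance at least $G$ from one another and from $R\sqrt{\lambda_0}$. Their degrees, in increasing order, and their masses are the required $\lambda_j$ and $\mu_j$. The case $c=0$ follows by continuity. ∎

## D. Proof of Lemma 3.7

Normalize $f=\sum_\ell f_\ell h_\ell$ so that $H(1)=\|f\|_0^2=1$. Let $J$ be a random integer with $\Pr(J=\ell+b)=f_\ell^2$. Given $J$, let $Z$ have the binomial law $\operatorname{Bin}(J,p)$. Then
$$H(c)=\mathbb Ec^Z,\qquad T_kH=\mathbb EF(Z/k).$$
If the lemma fails, there is a sequence of choices with $k\to\infty$ and $b$ fixed along which
$$k^2\,\mathbb EF(Z/k)\to A<\frac{\pi^2\Lambda}{4\alpha^2}.$$
We pass to further subsequences as needed.

**Step 1: compactness.** By (5), $\Pr(|Z-k|>D)\le C/D^2$ for $1\le D\le k$. Thus $Z-k$ is tight.

In particular, for a fixed large $D$, some $\ell=\ell(k)$ satisfies $\Pr(|\operatorname{Bin}(\ell,p)-k|\le D)\ge1/2$. Every atom of a binomial law with variance $\sigma^2$ is $O(1/\sigma)$, so $\ell p(1-p)=O(1)$. Chebyshev's inequality then gives $\ell p=k+O(1)$. Hence $k(1-p)$ is bounded, and we may assume that it converges to some $\kappa\ge0$.

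We have $J\ge Z$. For large $D$ and $k$, and any $\ell\ge k+2D$,
$$\Pr(Z\le k+D\mid J=\ell)\le\Pr\big(\operatorname{Bin}(k+2D,1-p)\ge D\big)\le\frac{(k+2D)(1-p)}D\le\frac12.$$
So $\Pr(J\ge k+2D)\le2\Pr(Z>k+D)$, and $J-k$ is tight as well.

Set $f_\ell=0$ for $\ell<0$. By tightness, we may assume that $(f_{k-b+j})_{j\in\mathbb Z}$ converges in $\ell^2(\mathbb Z)$ to a unit vector $(B_j)$. Given $J=k+j$, the variable $J-Z$ converges in law to a Poisson variable $Y$ with mean $\kappa$. By (5), $k^2F(1+i/k)\to\Lambda i^2$ for each integer $i$. Fatou's lemma yields
$$A\ge\Lambda\sum_{y\ge0}\Pr(Y=y)\sum_j(j-y)^2B_j^2.\tag{16}$$

**Step 2: the support of the limit.** Let $B(\theta)=\sum_jB_je^{ij\theta}$, and fix a positive integer $r$. Since $f$ vanishes outside $[-R,R]$,
$$\big\|(z/2\sqrt k)^rf\big\|_0\le(R/2\sqrt k)^r.$$
By the three-term recurrence in (3), the Hermite coefficient of $(z/2\sqrt k)^rf$ of index $k-b+j$ converges to the $j$th Fourier coefficient of $\cos^r\theta\,B(\theta)$. Fatou's lemma and Parseval's identity give
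$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2r}\theta\,|B(\theta)|^2\,d\theta\le\sin^{2r}\alpha.$$
Letting $r\to\infty$ shows that $B=0$ almost everywhere on $\{|\cos\theta|>\sin\alpha\}$. Thus $B$ is supported on two disjoint arcs, each of length $2\alpha$.

**Step 3: Wirtinger's inequality.** By (16), $B$ has a square-integrable derivative. It is therefore continuous, and it vanishes at the ends of both arcs. The same is true of $e^{-iy\theta}B(\theta)$ for every integer $y$.

A function $g$ that vanishes at the ends of an interval of length $2\alpha$ satisfies $\int|g'|^2\ge(\pi/2\alpha)^2\int|g|^2$. Applying this on both arcs gives
$$\sum_j(j-y)^2B_j^2\ge\frac{\pi^2}{4\alpha^2}.$$
Now (16) implies $A\ge\pi^2\Lambda/(4\alpha^2)$, a contradiction. ∎

## E. Proofs of Corollary 3.3 and Proposition 3.4

**Proof of Corollary 3.3.** If the shallow bound fails, then $\log n\le2k\sin^2\alpha$ along a subsequence, for some fixed $\alpha<\pi/2$. Theorem 3.1(b) makes the error at least $(\Lambda-o(1))/k^2$. This is impossible, because $\Lambda>1/10$.

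For the deep network we use layerwise concentration, as in Daniely et al. (2016). Take width $n=k^7$, no biases, and weights of variance $1/n$ after the first layer. Use the activation $\min\{h_2,T\}$ with $T=\log^2k$.

Let $(q_\ell,q_\ell',C_\ell)$ be the two squared norms and the inner product of the activation vectors in layer $\ell$, each divided by $n$. Set $(q_0,q_0',C_0)=(1,1,c)$. The empirical NNGP kernel is $C_L$. Put
$$e_\ell=\max\big\{|q_\ell-1|,\ |q_\ell'-1|,\ |C_\ell-c^{2^\ell}|\big\}.$$
Given layer $\ell$, the next preactivations are independent centered Gaussian pairs with variances $q_\ell,q_\ell'$ and covariance $C_\ell$. For such a pair,
$$\mathbb E\,h_2(z)h_2(z')=C_\ell^2+\tfrac12(q_\ell-1)(q_\ell'-1).$$
The diagonal entries are the case $z=z'$ of this formula.

Suppose that $e_\ell\le1/k$, and let $\delta=k^{-13/4}$. Clipping at $T$ changes these means by $O(e^{-T/C})=o(\delta)$. By Hoeffding's inequality,
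$$e_{\ell+1}\le2e_\ell+\tfrac32e_\ell^2+\delta\le(2+2/k)e_\ell+\delta,$$
except with probability $O(\exp(-\sqrt k/(CT^4)))$.

Outside the union of these $L$ exceptional events, induction gives
$$e_\ell\le(2+2/k)^\ell\delta\le3k^{-9/4}\le1/k$$
for all $\ell\le L$ and large $k$. On the exceptional events the error is at most $T^2+1$. So the expected error is $O(k^{-9/4})$, uniformly in $c$. ∎

**Proof of Proposition 3.4.** Consider the probability measure with density $h_k^2$ relative to the standard Gaussian. By the three-term recurrence in (3), the moments of $z/(2\sqrt k)$ under this measure converge to those of $\cos\theta$ with $\theta$ uniform. The limiting law has compact support and no atom at zero. Therefore
$$\mathbb E\big[h_k^2\mathbf 1_{|z|\le R}\big]\to0\qquad\text{whenever }R=o(\sqrt k).$$

Take $R^2=\sqrt{k\log n}$. Then $R=o(\sqrt k)$ and $ne^{-R^2/2}\to0$. With probability tending to one, all $n$ preactivations lie in $[-R,R]$. Since $\phi^2+\iota\phi'^2\le h_k^2+h_{k-1}^2$, the expectation of $\hat K(1)$ on that event tends to zero. Markov's inequality completes the proof. ∎
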